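# Sharp dimension-free convergence for stochastic differential variational inequalities with almost sure constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns stochastic differential variational inequalities with a bounded Lipschitz drift whose state must satisfy a random convex constraint almost surely. We determine how far the sample average approximation can violate a new scenario, uniformly over all dimensions and distributions and without a Slater condition. Let the sample size be drawn uniformly from $\{N,\dots,2N-1\}$. The expected violation is $O((\log N)^{-2})$ when the constraints are fixed in time and contain the initial state. It is $O((\log N)^{-1})$ when they move and their finite intersections are uniformly Lipschitz. Both orders are attained by polyhedral systems of dimension $O(N)$, and for a prescribed sample size no dimension-free rate exists. For fixed constraints, a common interior ball or a Tikhonov regularization restores a polynomial rate for every sample size. Time stepping with step $h$ adds $O(\sqrt h)$ to the logarithmic bounds.

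**Mathematics Subject Classification (2020).** 90C15, 90C33, 34A60

**Keywords.** Stochastic differential variational inequality, sweeping process, sample average approximation, scenario approach, Hilbert's inequality

## 1. Introduction

A differential variational inequality couples an ordinary differential equation with a variational inequality; its general theory is due to Pang and Stewart [19]. When the inequality depends on a random vector $\xi$ with values in $\Xi$, one obtains the stochastic differential variational inequality (for short, SDVI)

$$
\begin{cases}
\dot x(t)=f(t,x(t))+\mathbb E\big(B(t,x(t),\xi)y(t,\xi)\big),\\
y(t,\xi)\in \mathbf{SOL}(K,G(t,x(t),\xi)+F(\xi,\cdot)),\\
x(0)=x_0,\quad t\in[0,T].
\end{cases}\tag{1.1}
$$

Guan, Nguyen and Peng [12] studied (1.1), extending the linear model of Luo, Wang and Zhao [15]. Their error bound for the sample average approximation (for short, SAA) needs a second stage with a unique Lipschitz solution. Chen and Shen [6] also assume uniqueness of the second stage. Chen, Guo and Wang [5] allow multiple solutions in a compact set and obtain subsequential convergence.

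These results do not cover the situation that motivates [12, Example 1.1], where the state must satisfy convex inequalities $g(t,x,\xi)\le0$ almost surely. With the sign that keeps the state feasible, the system is

$$
\begin{cases}
\dot x(t)=\mathbb E\big(\Phi(t,x(t),\xi)\big)-\mathbb E\big(Jg(t,x(t),\xi)^{T}\lambda(t,\xi)\big),\\
\lambda(t,\xi)\in\mathbf{SOL}(\mathbb R^p_+,-g(t,x(t),\xi)),\qquad x(0)=x_0 .
\end{cases}\tag{1.2}
$$

Here $Jg$ is the Jacobian in $x$, and $\Phi$ collects $f$ and any block of (1.1) that has a unique Lipschitz solution. The block for $\lambda$ has $F=0$. Its solution set is empty at infeasible states and unbounded whenever a constraint is active.

Multipliers need not exist, so we work with the sets $C(t,\xi)=\{z\in\mathbb R^n:g(t,z,\xi)\le0\}$ and with the sweeping process

$$
\dot x\in\mathbb E(\Phi(t,x,\xi))-\mathcal N_{C(t)}(x),\qquad C(t)=\{z: z\in C(t,\xi)\text{ a.s.}\},\qquad x(0)=x_0, \tag{1.3}
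$$

where $\mathcal N$ is the normal cone. For independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the SAA is

$$
\dot x^N\in\Phi_N(t,x^N)-\mathcal N_{C_N(t)}(x^N),\qquad \Phi_N=\frac1N\sum_{l=1}^N\Phi(\cdot,\cdot,\xi_l),\qquad C_N(t)=\bigcap_{l=1}^NC(t,\xi_l), \tag{1.4}
$$

with $x^N(0)=x_0$. By convexity, every solution of the sampled form of (1.2) solves (1.4). If $g$ is affine in $x$ and independent of $t$, the converse follows from Farkas' lemma.

The error $x^N-x$ has no distribution-free rate, since a constraint of very small probability is not sampled. However, $x^N$ satisfies its variational inequality against every point of $C(t)$, so apart from sampling the drift its only defect is infeasibility. We measure this by

$$
V(u,\xi)=\max_{t\in[0,T]}\operatorname{dist}(u(t),C(t,\xi)),\qquad p_N(\varepsilon)=\mathcal P\big(V(x^N,\xi_{N+1})>\varepsilon\big).
$$

For static convex programs, the scenario theory of Calafiore and Campi [4] bounds the violation probability by $n/(N+1)$, even for $\varepsilon=0$. Paccagnan and Campi [18] extended that theory to variational inequalities. Lauer [14] obtained dimension-free margin bounds for static programs with structured constraint functions. For trajectories a margin is needed already in dimension one.

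**Example 1.1.** Let $T=1$, $x_0=0$, $\Phi=-1$ and $C(t,\xi)=[-|t-\xi|,\infty)$, with $\xi$ uniform on $[0,1]$. Then $x^N(t)=-\min\{t,|t-\xi_1|,\dots,|t-\xi_N|\}$. Almost surely $x^N(\xi_{N+1})<0$, and so $p_N(0)=1$ for every $N$.

We ask how many scenarios are needed for a given margin when nothing is assumed about the dimension or the distribution. Suppose that $\Phi$ is bounded and Lipschitz. Put $\alpha=1/2$ for fixed constraints containing $x_0$, and $\alpha=1$ for moving constraints whose finite intersections are uniformly Lipschitz. The results are as follows.

(i) Along any sequence of scenarios, at most $\exp(c\varepsilon^{-\alpha})$ of the trajectories $x^N,\dots,x^{2N-1}$ violate the next scenario by more than $\varepsilon$. For a sample size drawn uniformly from this range, the expected violation is $O((\log N)^{-1/\alpha})$ (Theorem 4.1).

(ii) For a given drift, $\exp(c\varepsilon^{-\alpha})$ suitably chosen scenarios enforce all the others up to $\varepsilon$ (Corollary 3.6).

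(iii) Both exponents are optimal, even for polytopes in dimension $O(N)$ (Theorem 4.4). For a prescribed sample size there is no dimension-free rate (Example 4.6).

(iv) For fixed constraints and every $N$, a common interior ball gives the rate $N^{-1}$. Without such a ball, a regularized SAA has the rate $N^{-1/4}$ (Theorem 4.7). In the worst case, regularization therefore saves exponentially many samples.

The difficulty is that a trajectory does not minimize an objective. For a nearest point problem, each violated constraint raises the optimal value, and this gives polynomial dimension-free bounds as in [1]. The closest results for nonsymmetric problems are the quasi-orthogonality theorems of Feischl [8] and of Feischl and Niederkofler [9]. They concern Lipschitz operators on nested subspaces, whereas the time derivative is unbounded.

We apply Hilbert's inequality to the index of a nested family of trajectories, one scale at a time. That Hilbert's matrix forces a logarithm on ordered systems of vectors is classical; see [11, 13]. The improvement from $\alpha=1$ to $\alpha=1/2$ comes from an estimate for velocities, which adapts the difference quotient technique of [17].

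Section 2 recalls the tools that we need. Section 3 treats existence and the stability of nested families. Section 4 contains the rates, their optimality, and the regularized and time-stepping schemes.

## 2. Preliminaries

Fix $T,L,R>0$. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_{\mathcal X}=\max_{[0,T]}\|u(t)\|$, and $\mathbf P_D$ for the projection onto $D$. The letter $c$ denotes positive constants that depend only on $T,L,R$. **They never depend on the dimension or on the distribution.**

**Definition 2.1.** A drift $\phi$ is *admissible* if $\|\phi\|\le R$ and $\|\phi(t,x)-\phi(s,z)\|\le L(|t-s|+\|x-z\|)$. A map $D$ with nonempty closed convex values in $\mathbb R^n$ is *admissible* if $x_0\in D(0)$ and $D$ is $R$-Lipschitz in the Hausdorff distance. A *solution for* $(\phi,D)$ is an absolutely continuous $u$ with $u(0)=x_0$ and $u(t)\in D(t)$, whose *reaction* $a(t)=\dot u(t)-\phi(t,u(t))$ satisfies

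$$
\langle a(t),z-u(t)\rangle\ge0\qquad\text{for all }z\in D(t)\text{ and a.a. }t. \tag{2.1}
$$

**Lemma 2.2.** [7, 16] Every admissible pair $(\phi,D)$ has a unique solution. It satisfies $\|a\|\le2R$ and $\|\dot u\|\le3R$ almost everywhere.

We freeze $\phi$ and $D$ after time $T$, so that solutions are defined on $[0,\infty)$.

**Lemma 2.3.** (Hilbert's inequality; see [13].) For vectors $x_p,y_p$, $1\le p\le m$, in a real Hilbert space,

$$
\Big|\sum_{p\ne q}\frac{(x_p,y_q)}{q-p}\Big|\le\pi\Big(\sum_p\|x_p\|^2\Big)^{1/2}\Big(\sum_q\|y_q\|^2\Big)^{1/2}.
$$

The vector form follows from the scalar one by expansion in an orthonormal basis.

**Lemma 2.4.** Let $\psi$ be bounded and measurable on $[0,\infty)$, let $\chi$ be Lipschitz on $[0,\tau]$, and put $\psi_h(t)=h^{-1}\int_t^{t+h}\psi$ for $h>0$. Then

$$
\Big|\int_0^\tau\langle\chi,\psi_h-\psi\rangle\,dt\Big|\le h\|\psi\|_\infty\big(\|\chi\|_\infty+\tau\operatorname{Lip}\chi\big).
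$$

*Proof.* The function $\psi_h-\psi$ is the derivative of $\int_0^h(1-s/h)\psi(t+s)\,ds$, whose norm is at most $h\|\psi\|_\infty/2$. Integrate by parts. □

## 3. Existence and stability of solutions

For a finite set $S\subseteq\Xi$, let $C_S(t)=\bigcap_{\xi\in S}C(t,\xi)$, with $C_\emptyset=\mathbb R^n$. We use the following conditions.

$(A_1)$ $\Phi$ is measurable in $\xi$, and every $\Phi(\cdot,\cdot,\xi)$ is admissible.

$(A_2)$ $C(t,\xi)$ is measurable in $\xi$, and $C_S$ is admissible for every finite $S\subseteq\Xi$.

$(A_3)$ $C(t,\xi)=C(\xi)$ does not depend on $t$.

Conditions $(A_1)$ and $(A_2)$ are assumed throughout. We put $\alpha=1/2$ when $(A_3)$ is assumed and $\alpha=1$ otherwise. Condition $(A_2)$ is the usual hypothesis for solvability of (1.4). Under $(A_3)$ it only says that $C(\xi)$ is a measurable closed convex set containing $x_0$. The trajectory $x^N$ is measurable in the sample, being the limit of the scheme (4.8) below.

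**Lemma 3.1.** Let $u_i$ be the solution for an admissible pair $(\phi_i,D_i)$, $i=1,2$, where $D_2(t)\subseteq D_1(t)$. Put

$$
e=\max_{t\le T}\operatorname{dist}(u_1(t),D_2(t)),\qquad\delta=\max_{t\le T}\|\phi_1(t,u_2(t))-\phi_2(t,u_2(t))\|.
$$

Then $\|u_2-u_1\|_{\mathcal X}\le c(\sqrt e+\delta)$.

*Proof.* Let $w=u_2-u_1$. By (2.1), $\langle a_1,w\rangle\ge0$. Testing $a_2$ with $\mathbf P_{D_2(t)}u_1(t)$ gives $\langle a_2,w\rangle\le2Re$. Hence $\frac12\frac d{dt}\|w\|^2\le2Re+\delta\|w\|+L\|w\|^2$, and Gronwall's lemma applies. □

The next statement is of a classical kind; compare the epigraphical law of large numbers [2].

**Proposition 3.2.** Problem (1.3) has a unique solution $x$, and $\|x^N-x\|_{\mathcal X}\to0$ almost surely.

*Proof.* Let $D(t)=\bigcap_lC(t,\xi_l)$. By compactness, the bounds in $(A_2)$ pass to this decreasing intersection, so $D$ is admissible.

Fix $t$. The set $C(t)$ is closed and convex, and a countable dense subset of it lies in $D(t)$ almost surely. Conversely, every $z\notin C(t)$ is interior to a closed ball with rational centre and radius that $C(t,\xi)$ misses with positive probability. Almost surely,

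$$
\text{each such ball is missed by }C(t,\xi_l)\text{ for infinitely many }l. \tag{3.1}
$$

Thus $D(t)=C(t)$ almost surely. It follows that $C$ is admissible and, by continuity, that almost surely $D=C$ on $[0,T]$. Lemma 2.2 gives $x$.

Apply Lemma 3.1 to $x^N$ and $x$. If $(t,z)$ is a cluster point of a sequence $(t_N,x^N(t_N))$, then $z$ lies in every $C(t,\xi_l)$. Therefore $e\to0$. The strong law of large numbers and equicontinuity give $\delta\to0$. □

We turn to quantitative estimates. For $\tau\in(0,T]$ and $\gamma=2L+2$, define

$$
(v,w)_\tau=\int_0^\tau e^{-\gamma t}\langle v(t),w(t)\rangle\,dt,\qquad|v|_\tau=(v,v)_\tau^{1/2}.
$$

**Lemma 3.3.** Let $u_1,u_2$ be the solutions for admissible pairs $(\phi,D_1)$ and $(\phi,D_2)$, where $D_2(t)\subseteq D_1(t)$. Put $w=u_2-u_1$ and $Q=(a_1+a_2,w)_\tau$. Then

$$
\|w(\tau)\|^2+|w|_\tau^2\le cQ,\qquad Q\le c. \tag{3.2}
$$

If $D_1$ and $D_2$ do not depend on $t$, then also

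$$
|a_2-a_1|_\tau\le cQ^{1/4}. \tag{3.3}
$$

*Proof.* By (2.1), $(a_1,w)_\tau\ge0$. Since $w(0)=0$, integration by parts gives

$$
Q=2(a_1,w)_\tau+(a_2-a_1,w)_\tau\ge2(a_1,w)_\tau+\tfrac12e^{-\gamma\tau}\|w(\tau)\|^2+|w|_\tau^2. \tag{3.4}
$$

Together with Lemma 2.2, this proves (3.2).

Now let the sets be constant. The functions $\varphi_i(t)=\phi(t,u_i(t))$ are bounded and Lipschitz. For almost every $t$, the function $s\mapsto\langle a_i(t),u_i(s)\rangle$ is minimal at $s=t$. Hence $\langle a_i,\dot u_i\rangle=0$, and so

$$
|\dot u_i|_\tau^2=(\varphi_i,\dot u_i)_\tau. \tag{3.5}
$$

For $h>0$ let $v(t)=(u_2(t+h)-u_2(t))/h$. As $u_2(t+h)\in D_1$, (2.1) and (3.4) imply

$$
-2(a_1,v)_\tau\le\frac2h(a_1,w)_\tau\le\frac Qh .
$$

Lemma 2.4, applied to $\|\dot u_2\|^2$ after Jensen's inequality and then to $\dot u_2$, yields

$$
|v|_\tau^2\le|\dot u_2|_\tau^2+ch,\qquad|(\varphi_1,v-\dot u_2)_\tau|\le ch.
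$$

Using these bounds and (3.5), we obtain

$$
\begin{aligned}
|v-\dot u_1|_\tau^2&=|v|_\tau^2-2(a_1,v)_\tau-2(\varphi_1,v)_\tau+|\dot u_1|_\tau^2\\
&\le Q/h+ch+(\varphi_2-\varphi_1,\dot u_2)_\tau-(\varphi_1,\dot w)_\tau .
\end{aligned}
$$

Integrating the last term by parts, we see that the last two terms are bounded by $c(\|w(\tau)\|+|w|_\tau)\le c\sqrt Q$. The same computation with $D_1$ replaced by $D_2$ gives $|v-\dot u_2|_\tau^2\le ch$. Therefore

$$
|\dot w|_\tau^2\le c\big(Q/h+h+\sqrt Q\big).
$$

If $Q=0$, then $w=0$ on $[0,\tau]$ and (3.3) is trivial. Otherwise take $h=\sqrt Q$ and use $|a_2-a_1|_\tau\le|\dot w|_\tau+L|w|_\tau$. □

**Lemma 3.4.** Let $\alpha\in\{1/2,1\}$, $c_0\ge1$ and $0<\varepsilon\le1$. Let $u_k,a_k$, $1\le k\le M$, belong to a real Hilbert space, and put $Q_{kj}=(a_k+a_j,u_j-u_k)$. Suppose that for all $k<j$,

$$
\varepsilon^2\le Q_{kj}\le c_0^2,\qquad\|u_j-u_k\|\le c_0Q_{kj}^{1/2},\qquad\|a_j-a_k\|\le c_0Q_{kj}^{(1-\alpha)/2}.
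$$

Then $\log M\le c_1\varepsilon^{-\alpha}$, where $c_1$ depends only on $c_0$.

*Proof.* The array $Q$ is antisymmetric. For an index $o$, let $\mathcal B(o,\rho)=\{k:|Q_{ok}|\le\rho^2\}$. Expanding the inner products gives

$$
Q_{kj}=X_{kj}-X_{jk},\qquad X_{kj}=Q_{oj}+(a_k-a_o,u_j-u_o).
$$

Let $0<\rho\le c_0$. Choose a maximal subset $k_1<\dots<k_m$ of $\mathcal B(o,\rho)$ with $Q_{k_pk_q}>\rho^2/4$ for $p<q$. We apply Lemma 2.3 to each of the two terms of $X$ and find

$$
\frac{\rho^2}4\,m(\log m-1)\le\sum_{p<q}\frac{Q_{k_pk_q}}{q-p}=\sum_{p\ne q}\frac{X_{k_pk_q}}{q-p}\le\pi m\big(\rho^2+c_0^2\rho^{2-\alpha}\big).
$$

Thus $\log m\le c_2\rho^{-\alpha}$, where $c_2$ depends only on $c_0$. By maximality, the $m$ sets $\mathcal B(k_p,\rho/2)$ cover $\mathcal B(o,\rho)$.

The set $\mathcal B(1,c_0)$ contains every index, while $\mathcal B(o,\rho)=\{o\}$ for $\rho<\varepsilon$. Repeating the covering with $\rho_i=2^{-i}c_0$, we conclude that

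$$
\log M\le c_2\sum_{i:\ \rho_i\ge\varepsilon}\rho_i^{-\alpha}\le\frac{c_2}{1-2^{-\alpha}}\,\varepsilon^{-\alpha}.\qquad\square
$$

**Theorem 3.5.** Let $\phi$ and $D_1\supseteq D_2\supseteq\cdots$ be admissible, and let $u_k$ be the solution for $(\phi,D_k)$. For $0<\varepsilon\le1$, the number of indices $k$ with

$$
\max_{t\le T}\operatorname{dist}(u_k(t),D_{k+1}(t))>\varepsilon \tag{3.6}
$$

is at most $\exp(c/\varepsilon)$. If the sets do not depend on $t$, it is at most $\exp(c/\sqrt\varepsilon)$.

*Proof.* The distance in (3.6) is $4R$-Lipschitz in $t$. Let $J=\lceil8RT/\varepsilon\rceil$. For each $k$ satisfying (3.6), the distance exceeds $\varepsilon/2$ at one of the times $T/J,2T/J,\dots,T$. Assign one such time to $k$.

Suppose that $k<j$ are assigned the same time $\tau$. Since $u_j(\tau)\in D_{k+1}(\tau)$, we have $\|u_j(\tau)-u_k(\tau)\|>\varepsilon/2$. By (3.2), $(a_k+a_j,u_j-u_k)_\tau\ge\varepsilon^2/c$.

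By Lemmas 2.2 and 3.3, any finite set of indices assigned to $\tau$ therefore satisfies the hypotheses of Lemma 3.4 for $(\cdot,\cdot)_\tau$, with $\varepsilon$ divided by a constant. The exponent is $\alpha=1$ in general and $\alpha=1/2$ for constant sets. Summing over the $J$ times, we get at most $J\exp(c\varepsilon^{-\alpha})$ indices. The factor $J$ is absorbed by enlarging $c$. □

**Corollary 3.6.** For every admissible $\phi$ and $0<\varepsilon\le1$, there is a set $S\subseteq\Xi$ with $|S|\le\exp(c\varepsilon^{-\alpha})$ such that the solution $u$ for $(\phi,C_S)$ satisfies $V(u,\xi)\le\varepsilon$ for all $\xi\in\Xi$.

*Proof.* Start with $S=\emptyset$. As long as some scenario is violated by more than $\varepsilon$, add it to $S$. Theorem 3.5 bounds the number of steps. □

## 4. Discrete approximation

### 4.1. Convergence analysis of sample average approximation

**Theorem 4.1.** Suppose $(A_1)$ and $(A_2)$ hold. Let $\alpha=1$, or let $\alpha=1/2$ if $(A_3)$ also holds. Let $N\ge2$ and $0<\varepsilon\le1$. For every sequence $\xi_1,\xi_2,\dots$ in $\Xi$,

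$$
\#\{k: N\le k<2N,\ V(x^k,\xi_{k+1})>\varepsilon\}\le\exp(c\varepsilon^{-\alpha}). \tag{4.1}
$$

If the scenarios are i.i.d. and $\nu$ is independent of them and uniform on $\{N,\dots,2N-1\}$, then

$$
\mathcal P\big(V(x^\nu,\xi_{\nu+1})>\varepsilon\big)\le\frac{\exp(c\varepsilon^{-\alpha})}N,\qquad\mathbb E\big(V(x^\nu,\xi_{\nu+1})\big)\le\frac c{(\log N)^{1/\alpha}}. \tag{4.2}
$$

*Proof.* Let $c_*$ be the constant of Lemma 3.1. Divide $\{N,\dots,2N-1\}$ into at most $1+4Rc_*/\varepsilon$ blocks of consecutive integers, so that two members of a block differ by at most $\varepsilon N/(4Rc_*)$.

Consider a block with first element $j$. For $k$ in this block, let $u_k$ be the solution for $(\Phi_j,C_k)$. Since $\|\Phi_k-\Phi_j\|\le2R(k-j)/N$, Lemma 3.1 gives $\|u_k-x^k\|_{\mathcal X}\le\varepsilon/2$. Hence $V(x^k,\xi_{k+1})>\varepsilon$ implies

$$
\max_{t\le T}\operatorname{dist}(u_k(t),C_{k+1}(t))>\varepsilon/2 .
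$$

The $u_k$ have a common drift and nested constraints, so Theorem 3.5 applies in each block. Summing over the blocks proves (4.1).

Taking expectations in (4.1) gives the first bound in (4.2). Since $V\le4RT$, the expected violation is at most $\varepsilon+4RT\exp(c\varepsilon^{-\alpha})/N$. Choose $\varepsilon=(2c/\log N)^{1/\alpha}$ if this number is at most one. In the remaining case the claim follows from $V\le4RT$. □

**Remark 4.2.** A standard covering argument gives, for every $N$, the dimension-dependent bound

$$
p_N(\varepsilon)\le \frac{c\,n\log(2/\varepsilon)}{\varepsilon N},\qquad 0<\varepsilon\le1 .
$$

Indeed, fix one of the $J$ times $\tau$ in the proof of Theorem 3.5. Take an $\varepsilon/4$-net $Z$ of the ball of radius $3RT$ about $x_0$, with $|Z|\le(1+24RT/\varepsilon)^n$. Put $q(z)=\mathcal P(\operatorname{dist}(z,C(\tau,\xi))>\varepsilon/4)$.

The net point $z_N$ nearest to $x^N(\tau)$ is within $\varepsilon/4$ of all sampled sets. Thus $\mathcal P(q(z_N)>s)\le|Z|e^{-Ns}$, and $\mathbb E(q(z_N))\le(1+\log|Z|)/N$. This bounds the probability of a violation larger than $\varepsilon/2$ at time $\tau$. It remains to sum over $\tau$.

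### 4.2. Optimality of the estimates

We regard $\mathbb C^{m+1}$ as a real space whose inner product is the real part of the Hermitian product $\langle\cdot,\cdot\rangle_{\mathbb C}$. The latter is linear in its first argument. Attaching a separate direction to each possible sample is an idea from [10, 20]. Here it is combined with a rotation that lets each trajectory survive all constraints in its own sample.

**Lemma 4.3.** Let $m\ge2$ and $\eta=1/(2\log(\pi m))$.

(i) There are unit vectors $b_0,\dots,b_m\in\mathbb C^{m+1}$ with $\operatorname{Im}\langle b_j,b_k\rangle_{\mathbb C}\ge\eta$ for $k<j$.

(ii) There are unit vectors $e_S\in\mathbb R^{13m}$, indexed by $S\subseteq\{1,\dots,m\}$, with $\langle e_S,e_{S'}\rangle\le7/13$ for $S\ne S'$. For $i\le m$, the $i$-th coordinate of $e_S$ is $(13m)^{-1/2}$ if $i\in S$ and $-(13m)^{-1/2}$ otherwise.

*Proof.* (i) The measure $\cot(\theta/2)\,d\theta$ on $[1/m,\pi]$ has mass $-2\log\sin(1/(2m))\le1/\eta$. For $1\le d\le m$,

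$$
\sin(d\theta)\cot(\theta/2)=1+2\sum_{l=1}^{d-1}\cos(l\theta)+\cos(d\theta).
$$

This function is at most $2d$ and has integral $\pi$ over $[0,\pi]$. Its integral over $[1/m,\pi]$ is therefore at least $\pi-2>1$. Take $b_k=e^{\mathrm ik\theta}$ in $L^2$ of the normalized measure, and identify their span with $\mathbb C^{m+1}$.

(ii) Choose independent uniform vectors $\zeta_S\in\{-1,1\}^{12m}$. By Hoeffding's inequality, $\mathcal P(\langle\zeta_S,\zeta_{S'}\rangle>6m)\le e^{-3m/2}$ for $S\ne S'$. As $4^me^{-3m/2}<1$, some choice has all these products at most $6m$. Place the $m$ prescribed signs before $\zeta_S$ and divide by $\sqrt{13m}$. □

**Theorem 4.4.** Let $T=1$, $L=3$, $R=4$, $\alpha\in\{1/2,1\}$ and $m\ge2$. Put

$$
r=\big(8+400\log^2(\pi m)\big)^{-1/(2\alpha)}.
$$

There is a system of dimension at most $15m+4$ with the following properties. The scenario set is $\Xi=\{1,\dots,m\}$, the drift is a function $f(t)$ of time alone, and each $C(t,i)$ is a polytope. Conditions $(A_1)$ and $(A_2)$ hold, and $(A_3)$ holds if $\alpha=1/2$. The solution $u_S$ for $(f,C_S)$ satisfies

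$$
V(u_S,i)\ge r/3\qquad\text{for all }S\subsetneq\Xi\text{ and all }i\notin S. \tag{4.3}
$$

*Proof.* Let $x_0=0$, $\kappa=1/\alpha$ and $\omega=10/\eta$, so that $r=(8+\omega^2)^{-\kappa/2}$. For $t\in[0,1]$ define

$$
W_S(t)=r\big(t^{\kappa+\mathrm i\omega}b_{|S|},\ t^\kappa e_S\big),\qquad W_S(0)=0.
$$

Then $\|\dot W_S(t)\|^2=r^2(2\kappa^2+\omega^2)t^{2\kappa-2}\le1$. For $S\subsetneq S'$, write $\Gamma=\langle b_{|S'|},b_{|S|}\rangle_{\mathbb C}$. By Lemma 4.3,

$$
\begin{aligned}
\langle\dot W_S,W_{S'}-W_S\rangle(t)&=r^2t^{2\kappa-1}\big[\kappa(\operatorname{Re}\Gamma-1)+\omega\operatorname{Im}\Gamma+\kappa(\langle e_S,e_{S'}\rangle-1)\big]\\
&\ge r^2t^{2\kappa-1}(\omega\eta-4\kappa)\ge2r^2t^{2\kappa-1}.
\end{aligned}\tag{4.4}
$$

For a state $z$, let $z'\in\mathbb R^{13m}$ denote its last block. In both cases below we first take $S\neq\emptyset$.

*Case $\alpha=1$.* Put $f=0$, $U_S(t)=(t,W_S(t))$ and

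$$
C(t,i)=\operatorname{conv}\{U_{S'}(t):i\in S'\}.
$$

For $t>0$, this is the face of $\operatorname{conv}\{U_{S'}(t):S'\subseteq\Xi\}$ on which $z'_i$ is maximal. Hence $C_S(t)=\operatorname{conv}\{U_{S'}(t):S'\supseteq S\}$, which is also true at $t=0$. These sets are $\sqrt2$-Lipschitz, so $(A_2)$ holds. By (4.4), $U_S$ satisfies (2.1), and thus $u_S=U_S$.

The functional $\langle z',e_S\rangle$ equals $r$ at $U_S(1)$. If $i\notin S$, it is at most $7r/13$ on $C(1,i)$. Therefore $V(u_S,i)\ge6r/13$.

*Case $\alpha=1/2$.* Now $\|\dot W_S(t)\|^2=rt^2$ and $\|\ddot W_S\|\le r(6+\omega^2)\le1$. Put

$$
U_S(t)=(t,t^2,W_S(t)),\qquad f(t)=(1+2t+rt^2,\ 2t-1,\ 0),
$$

$$
\widehat C(i)=\operatorname{conv}\{U_{S'}(s):i\in S',\ 0\le s\le1\}.
$$

The drift $f$ is admissible. The linear functional $rz_2-\sqrt{13m}\,z'_i$ is nonnegative at every $U_{S'}(s)$. It vanishes there exactly when $i\in S'$ or $s=0$, and all the curves start at $0$. Consequently

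$$
\widehat C_S=\operatorname{conv}\{U_{S'}(s):S'\supseteq S,\ 0\le s\le1\}. \tag{4.5}
$$

We verify (2.1) for $U_S$ on this set. The reaction is $a(t)=(-2t-rt^2,\,1,\,\dot W_S(t))$. Let $S'\supseteq S$ and $d=s-t$. Taylor expansion of $W_{S'}$ at $t$ gives

$$
\begin{aligned}
\langle a(t),U_{S'}(s)-U_S(t)\rangle&=d^2-rt^2d+\langle\dot W_S(t),W_{S'}(s)-W_S(t)\rangle\\
&\ge\tfrac12d^2+d\,\langle\dot W_S,\dot W_{S'}-\dot W_S\rangle(t)+\langle\dot W_S,W_{S'}-W_S\rangle(t).
\end{aligned}
$$

For $S'=S$ the right side is nonnegative. For $S'\ne S$, (4.4) shows that it is at least

$$
\tfrac12d^2-2rt^2|d|+2r^2t^3\ge2r^2(t^3-t^4)\ge0 .
$$

Thus $U_S$ is the solution for $(f,\widehat C_S)$. As in the first case, $\operatorname{dist}(U_S(1),\widehat C(i))\ge6r/13$ for $i\notin S$.

To obtain polytopes $C(i)$, restrict $s$ to $\{0,1/J,\dots,1\}$ in the definition of $\widehat C(i)$. Formula (4.5) holds with the same restriction. So $C_S\subseteq\widehat C_S$, and their Hausdorff distance is at most $3/J$. For large $J$, Lemma 3.1 gives $\|u_S-U_S\|_{\mathcal X}\le r/13$, and (4.3) follows.

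Finally, let $S=\emptyset$. In either case, the first coordinate of $u_S(1)$ differs by at least one from that of every point of $C(1,i)$. □

For $\alpha=1/2$ this example is a differential linear complementarity system of the type considered in [15], with zero leading matrix.

**Corollary 4.5.** Let $T=1$, $L=3$ and $R=4$. There is an absolute constant $c'>0$ such that, for each $\alpha\in\{1/2,1\}$, the following statements hold within the corresponding class of Theorem 4.1.

(i) For every $N\ge2$, some system of dimension at most $60N+4$ satisfies

$$
\mathbb E\big(V(x^\nu,\xi_{\nu+1})\big)\ge c'(\log N)^{-1/\alpha}.
$$

(ii) For small $\varepsilon$ and every $n\ge34$, some system in $\mathbb R^n$ has $p_k(\varepsilon)\ge1/2$ for all $1\le k\le c'\min\{n,\exp(c'\varepsilon^{-\alpha})\}$.

(iii) For small $\varepsilon$, the bound in Corollary 3.6 cannot be replaced by $\exp(c'\varepsilon^{-\alpha})$.

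*Proof.* Give $\Xi$ the uniform distribution in Theorem 4.4. If $k\le m/2$, then $\xi_{k+1}$ is a new scenario with probability at least $1/2$, and (4.3) applies. For (i), take $m=4N$. For (ii), take the largest $m$ with $15m+4\le n$ and $r/3>\varepsilon$. For (iii), take the largest $m$ with $r/3>\varepsilon$; then all $m$ scenarios are needed. □

Together with Theorem 4.1 and Remark 4.2, this identifies the worst-case sample size for a constant violation probability. Up to factors polynomial in $1/\varepsilon$, it is $\min\{n,\exp(\Theta(\varepsilon^{-\alpha}))\}$, provided that the sample size may be randomized. The next example shows that this proviso is necessary.

**Example 4.6.** Fix $N$. Let $\xi$ be uniform on $\{1,\dots,m\}$, with $m$ so large that $\xi_1,\dots,\xi_{N+1}$ are distinct with probability at least $1/2$. Take orthonormal vectors $v_0$ and $v_S$, $|S|=N$. Put $T=1$, $x_0=0$, $\Phi=v_0$ and

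$$
C(i)=\operatorname{conv}\big(\{0\}\cup\{v_0+v_S:i\in S\}\big).
$$

These sets are faces of one simplex. If the sample is a set $S$ of $N$ distinct elements, then $C_S=[0,v_0+v_S]$ and $x^N(t)=\frac t2(v_0+v_S)$. For $i\notin S$, the set $C(i)$ is orthogonal to $v_S$, so $V(x^N,i)\ge1/2$. Hence $p_N(1/3)\ge1/2$.

### 4.3. Convergence analysis of regularized approximation

Assume $(A_3)$ and write the constraint as $\operatorname{dist}(x,C(\xi))\le0$. Replacing $F=0$ by the Tikhonov term $F(\lambda)=\lambda/N$ turns the SAA into

$$
\dot z^N=\Phi_N(t,z^N)-\sum_{l=1}^N\big(z^N-\mathbf P_{C(\xi_l)}z^N\big),\qquad z^N(0)=x_0. \tag{4.6}
$$

The following proof uses the leave-one-out method of Bousquet and Elisseeff [3].

**Theorem 4.7.** Suppose $(A_1)$–$(A_3)$ hold, and let $N\ge1$.

(i) If every $C(\xi)$ contains the ball with centre $\bar x$ and radius $\varrho>0$, then

$$
\mathbb E\big(V(x^N,\xi_{N+1})\big)\le\frac cN\Big(1+\frac{1+\|\bar x-x_0\|}\varrho\Big).
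$$

(ii) Without any interior point, $\mathbb E\big(V(z^N,\xi_{N+1})^4\big)\le c/N$. Moreover, $\|z^N-x\|_{\mathcal X}\to0$ almost surely.

*Proof.* Let $u=x^{N+1}$ in (i) and $u=z^{N+1}$ in (ii). In both cases

$$
\dot u=\Phi_{N+1}(t,u)+\sum_{l=1}^{N+1}a_l .
$$

In (i), the common interior point and a measurable selection allow us to take $-a_l\in\mathcal N_{C(\xi_l)}(u)$. In (ii), $a_l=\mathbf P_{C(\xi_l)}u-u$.

Let $u^l$ be the corresponding trajectory with $\xi_l$ deleted. The pair $(u^l,\xi_l)$ has the law of $(x^N,\xi_{N+1})$ in (i) and of $(z^N,\xi_{N+1})$ in (ii). The deletion changes the drift by at most $2R/N$. Monotonicity of the remaining terms and Gronwall's lemma give

$$
\|u-u^l\|_{\mathcal X}\le c\Big(\int_0^T\|a_l\|\,dt+\frac1N\Big). \tag{4.7}
$$

(i) Testing $a_l$ against the ball gives $\varrho\|a_l\|\le\langle a_l,\bar x-u\rangle$. By Lemma 2.2, $\varrho\sum_l\|a_l\|\le c(1+\|\bar x-x_0\|)$. Since $V(u^l,\xi_l)\le\|u-u^l\|_{\mathcal X}$, it suffices to average (4.7) over $l$.

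(ii) Here $\|a_l\|=\operatorname{dist}(u,C(\xi_l))$, and $-a_l$ is the gradient of half its square. Multiplying the equation by $\dot u$ and integrating yields the energy bound

$$
\int_0^t\|\dot u\|^2ds+\sum_l\|a_l(t)\|^2\le R^2T .
$$

Combining it with (4.7), we find $\sum_l\int_0^T\operatorname{dist}(u^l,C(\xi_l))^2dt\le c$. Hence $d(t)=\operatorname{dist}(z^N(t),C(\xi_{N+1}))$ satisfies $\mathbb E\big(\int_0^Td^2\,dt\big)\le c/N$. As $d(0)=0$, we have $\max d^2\le2\|d\|_{L^2}\|\dot z^N\|_{L^2}$, which proves the moment bound.

By (3.1), a cluster point of $z^N(t_N)$ outside $C$ would contradict the energy bound. Thus $\max_t\operatorname{dist}(z^N(t),C)\to0$ almost surely. The sum of the reactions in (4.6) satisfies (2.1) for all $z\in C$. The proof of Lemma 3.1 therefore applies to $z^N$ and $x$, and gives the convergence. □

We do not claim that the rate $N^{-1/4}$ is optimal. It already shows that (4.6) needs only polynomially many samples in $1/\varepsilon$, whereas (1.4) can need $\exp(c'/\sqrt\varepsilon)$.

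### 4.4. Convergence analysis of time-stepping approximation

Let $h$ divide $T$ and put $t_i=ih$. Starting from $x_0$, Moreau's scheme [16] for (1.4) is

$$
x_{i+1}=\mathbf P_{C_N(t_{i+1})}\big(x_i+h\Phi_N(t_i,x_i)\big). \tag{4.8}
$$

Let $\hat x^N_h$ be its piecewise linear interpolation.

**Corollary 4.8.** Under the assumptions of Theorem 4.1,

$$
\mathbb E\big(V(\hat x_h^\nu,\xi_{\nu+1})\big)\le c\big((\log N)^{-1/\alpha}+\sqrt h\big).
$$

*Proof.* We recall the standard error estimate to show that its constant is dimension-free. The vector $\hat a=(x_{i+1}-x_i)/h-\Phi_N(t_i,x_i)$ belongs to $-\mathcal N_{C_N(t_{i+1})}(x_{i+1})$ and has norm at most $2R$. Thus $\hat x^N_h$ is $3R$-Lipschitz and stays within $4Rh$ of $C_N(t)$.

Let $w=\hat x_h^N-x^N$, and let $a$ be the reaction of $x^N$. On $(t_i,t_{i+1})$, testing $\hat a$ with $x^N(t_{i+1})$ gives $\langle\hat a,w\rangle\le12R^2h$. Testing $a$ with the projection of $\hat x_h^N(t)$ onto $C_N(t)$ gives $-\langle a,w\rangle\le8R^2h$. It follows that $\frac d{dt}\|w\|^2\le c(h+\|w\|^2)$, and so $\|w\|_{\mathcal X}\le c\sqrt h$ for every sample of every size. Now apply (4.2). □
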